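# Internal Netting Prices in Cost Sharing for Renewable Energy Aggregation: Existence, Uniqueness and Efficiency of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable suppliers who bid as one aggregate need a rule for dividing its imbalance cost. Harirchi, Vincent and Yang proposed a proportional rule for markets that pay a bonus for surplus, and stated that its contract game always has a pure Nash equilibrium. We show that this fails for every positive bonus. We then give a rule that nets deviations at an internal price and meets their design requirements in markets with a bonus. Its game has a pure equilibrium for every joint distribution of supply, and for some internal price an equilibrium is exactly efficient. If the distribution has a density and full support, the equilibrium is unique. When the internal price is simply the forward price, the imbalance loss at any equilibrium of $n$ suppliers is at most $n$ times the minimum. No anonymous convex rule that is independent of the distribution has a smaller factor.

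## I. Introduction

Forecast errors of different wind and solar plants partly cancel, so suppliers gain by selling through one forward contract. Each member still chooses her own contribution to that contract, and her choice depends on how the imbalance cost will be divided. A good division rule should make membership worthwhile and give the resulting game an equilibrium. Preferably there is only one equilibrium, and it maximizes the expected profit of the aggregate. We ask how much of this is possible without restricting the dependence between the suppliers' outputs.

### A. Literature Review

Bitar *et al.* [2] showed that the optimal forward contract is a quantile of supply. Baeyens *et al.* [3] studied the core of the associated coalitional game. Nayyar *et al.* [4] introduced the contract game and gave a rule with a pure equilibrium. Lin and Bitar [5] analyzed proportional sharing and its efficiency loss when surplus is neglected. Harirchi, Vincent and Yang [1] added a bonus for surplus. Their main theorem asserts that a pure equilibrium exists under their proportional rule whatever the sign of the surplus price.

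The strongest later result we know is that of Khazaei and Zhao [6]. They settle every deviation at the marginal imbalance price of the aggregate, which requires no knowledge of the distribution. Their equilibrium, when it exists, is unique, efficient and in the core. They prove existence when supply has a density and

$$\frac{d}{d\alpha}\,\mathbb E\Big[w_i\ \Big|\ \sum_j w_j=\alpha\Big]\le 1\quad\text{for all } i,\alpha, \tag{1}$$

where $w_i$ is the output of supplier $i$. They also show that existence fails for some prices when (1) fails. Eriksen and Kazempour [7] recently compared allocation rules when bids are not strategic.

The components of our rule are classical. Internal prices were used to coordinate two newsvendors by Rudi, Kapur and Pyke [8]; see [9] for limits of that approach and [10] for more retailers. For two suppliers our rule is their scheme with one price for both directions. We ration by the uniform rule [11], and the resulting marginal costs are related to increasing and decreasing serial cost sharing [12], [13].

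### B. Contributions and Outline

We first show that the theorem of [1] is false for every positive bonus, even for independent suppliers (Theorem 1). Our main result, Theorem 2, replaces it. It gives existence and attainable efficiency for any number of suppliers and every distribution, with no condition such as (1). It also gives uniqueness under a mild assumption, and a loss factor $n$ that requires no distributional information.

The efficient internal price depends on the distribution, but it can be learned from the signs of past imbalances (Proposition 2). Theorem 3 shows that some such dependence is unavoidable for anonymous rules, and that the factor $n$ is optimal. Without anonymity, one fixed rule is efficient for all distributions (Proposition 3). Unlike [6], we do not claim that the allocations lie in the core.

Section II describes the market and Section III the mechanisms. Section IV states the results on equilibria, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

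## II. Model

**Notation.** We write $[x]^+=\max\{0,x\}$, $\mathcal I$ for an indicator, and $\mathbf 1$ for the all-ones vector. For the vectors $\mathbf c,\mathbf w,\mathbf d$, the plain letters $c,w,d$ denote the sums of the coordinates.

### A. Market Structure

We use the model of [1], with $n\ge2$ suppliers of capacities $K_i>0$ and $\mathcal C=\prod_i[0,K_i]$.

- *Ex ante*, supplier $i$ chooses a contract $c_i\in[0,K_i]$. The aggregate sells $c$ at the fixed price $p$.
- *Ex post*, the supply $\mathbf w\in\mathcal C$ is drawn from a distribution $F$ known to the suppliers. The deviation profile is $\mathbf d=\mathbf c-\mathbf w$.

We say that $F$ has *full support* if every nonempty relatively open subset of $\mathcal C$ has positive probability. This allows atoms.

### B. System Cost Function

The aggregate pays $S(d)=q[d]^+-\lambda[-d]^+$. Here $q>0$ is the shortfall price, and $\lambda$ is the surplus price, a *bonus* if $\lambda>0$.

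**Assumption 1.** Throughout, $\lambda<p<q$. We put $\gamma=(p-\lambda)/(q-\lambda)\in(0,1)$.

This is weaker than the assumption $|\lambda|<p<q$ of [1]. The expected profit of the aggregate is $pc-\mathbb E S(d)=p\,\mathbb E w-\ell(c)$, where

$$\ell(c)=(q-p)\,\mathbb E[c-w]^+ +(p-\lambda)\,\mathbb E[w-c]^+$$

is the *imbalance loss*, the profit forgone relative to a perfect forecast. A contract profile is *efficient* if its total minimizes the convex function $\ell$. Equivalently,

$$\mathbb P(w<c)\le\gamma\le \mathbb P(w\le c). \tag{2}$$

We write $c^*$ for an efficient total.

## III. Cost Sharing Mechanisms

**Definition 1.** A *mechanism* is a Borel map $\phi:\mathbb R^n\to\mathbb R^n$ from deviation profiles to cost shares. It is *admissible* if it satisfies:

1. Budget balance: $\sum_i\phi_i(\mathbf d)=S(d)$.
2. Ex-post individual rationality: $\phi_i(\mathbf d)\le S(d_i)$.
3. No exploitation: $\phi_i(\mathbf d)=0$ when $d_i=0$.

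It is *anonymous* if permuting the deviations permutes the shares in the same way. It is *convex* if it is continuous and each $\phi_i$ is convex in $d_i$.

In [1], property 2 is imposed only when $S(d_i)\ge0$. Anonymity implies the fairness property of [1], that equal deviations receive equal shares.

**Definition 2** (following [1]). A mechanism is *monotone* if, of two suppliers who are both in shortfall or both in surplus, the one with the larger $|d_i|$ pays at least as much. When $\lambda>0$ and both are in surplus, she must instead receive at least as much.

### A. Choice of Mechanism

Let $A=\sum_j[d_j]^+$ be the gross shortfall and $B=\sum_j[-d_j]^+$ the gross surplus.

*1) Candidate 1: proportional sharing.* The mechanism of [1], with $0/0=0$, is

$$\phi^{\rm P}_i(\mathbf d)=q[d]^+\frac{[d_i]^+}{A}-\lambda[-d]^+\frac{[-d_i]^+}{B}.$$

It is continuous. It pays nothing for surplus that covers another member's shortfall, although that surplus would earn $\lambda$ outside the aggregate. This is what destroys equilibria.

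*2) Candidate 2: uniform netting at an internal price.* The volume that can be netted is $\min\{A,B\}$. Choose $\tau,\sigma\ge0$ with

$$\sum_j\min\{[d_j]^+,\tau\}=\min\{A,B\}=\sum_j\min\{[-d_j]^+,\sigma\},$$

and let $x_i$ be the projection of $d_i$ onto $[-\sigma,\tau]$. Every summand is nondecreasing in its threshold, so $x_i$ does not depend on the choice of $\tau$ and $\sigma$. For an *internal price* $r\in[\lambda,q]$, define

$$\phi^r_i(\mathbf d)=r\,x_i+S(d_i-x_i). \tag{3}$$

The netted part $x_i$ is settled at $r$, and the remainder at the system prices. Our analysis rests on the quantities

$$m_i(\mathbf d)=\sum_{j=1}^n\min\{d_j,d_i\},\qquad M_i(\mathbf d)=\sum_{j=1}^n\max\{d_j,d_i\}.$$

They satisfy

$$\max_i m_i(\mathbf d)=d=\min_i M_i(\mathbf d). \tag{4}$$

**Proposition 1.** *For each $r\in[\lambda,q]$, the mechanism $\phi^r$ is admissible, anonymous and convex, and it is jointly continuous in $(\mathbf d,r)$. The left derivative of $\phi_i^r$ in $d_i$ is*

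$$\lambda+(r-\lambda)\,\mathcal I_{(M_i>0)}+(q-r)\,\mathcal I_{(m_i>0)}. \tag{5}$$

*The right derivative is the same expression with $\ge$ in place of $>$. The mechanism is monotone for every $r$ if $\lambda>0$, and for $r=0$ if $\lambda\le0$.*

*Proof.* *Slopes.* Fix $\mathbf d_{-i}$. As functions of the $i$th coordinate, $M_i$ and $m_i$ increase with slope at least one, and $m_i\le0\le M_i$ when that coordinate is zero. They therefore have unique zeros, $a\le0$ for $M_i$ and $b\ge0$ for $m_i$. Both zeros are Lipschitz in $\mathbf d_{-i}$.

We claim that $x_i$ is the projection of $d_i$ onto $[a,b]$. Let $d_i\ge0$. For $0\le s\le d_i$,

$$m_i(s,\mathbf d_{-i})=\sum_j\min\{[d_j]^+,s\}-B.$$

If $d_i\le b$, then $\sum_j\min\{[d_j]^+,d_i\}\le\min\{A,B\}$. We may then take $\tau\ge d_i$, so $x_i=d_i$. If $d_i>b$, then $\sum_j\min\{[d_j]^+,b\}=B$. Hence $B\le A$ and we may take $\tau=b$, so $x_i=b$. The case $d_i\le0$ follows by replacing $\mathbf d$ with $-\mathbf d$.

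Thus $\phi^r_i$ vanishes at $d_i=0$ and has slopes $\lambda$, $r$, $q$ on $(-\infty,a)$, $(a,b)$, $(b,\infty)$. This gives (5), convexity, continuity and no exploitation.

*Individual rationality.* All slopes lie in $[\lambda,q]$, so $\phi_i^r\le\max\{\lambda d_i,qd_i\}=S(d_i)$.

*Budget balance.* We have $\sum_i x_i=0$. The smaller side is netted completely, so the remainders $d_i-x_i$ all have the same weak sign. They sum to $d$, and $S$ is linear on each half-line.

*Anonymity and monotonicity.* For fixed $\mathbf d$, all shares are values of one function of the supplier's own deviation. This function is unchanged when $\mathbf d$ is permuted, and it has slopes $\lambda,r,q$ with breaks at $-\sigma$ and $\tau$. It is increasing if $\lambda>0$. If $\lambda\le0=r$, it is nonincreasing on the negative half-line and nondecreasing on the positive one. ∎

## IV. Contract Game and Existence of Nash Equilibria

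### A. Contract Game Formulation

In the game $G(\phi)$, supplier $i$ chooses $c_i\in[0,K_i]$ and receives

$$\pi_i(\mathbf c)=pc_i-\mathbb E\,\phi_i(\mathbf c-\mathbf w).$$

"Equilibrium" always means pure strategy Nash equilibrium.

### B. Existence, Uniqueness and Efficiency

**Theorem 1.** *Let $0<\lambda<p<q$ and $n\ge2$. There are capacities, and independent supplies with positive densities, for which $G(\phi^{\rm P})$ has no equilibrium.*

*Proof.* First take $n=2$ and $K_1=K_2=1$. Since $\lambda>0$, we have $\gamma<p/q$, so we can pick $\beta\in(\gamma,p/q)$. Then $\delta=p-\beta q$ satisfies $0<\delta<(1-\beta)\lambda$. Let $w_1=0$, and let $w_2$ equal $0$ with probability $\beta$ and $1$ otherwise. The payoffs are

$$\pi_1=\delta c_1-(1-\beta)q\,[c_1+c_2-1]^+,\qquad \pi_2=\delta c_2+(1-\beta)\lambda\,[1-c_1-c_2]^+ .$$

The only best response of supplier 1 is $c_1=1-c_2$. At such a profile, supplier 2 gains at rate $\delta$ by raising her contract and at rate $(1-\beta)\lambda-\delta>0$ by lowering it. At least one of these moves is feasible, so there is no equilibrium.

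For general $n$, take a sequence of instances with capacities $(1,1,1/k,\dots,1/k)$ and independent supplies with positive densities. Let the law of $(w_1,w_2)$ converge weakly to the law above. The map $\phi^{\rm P}$ is continuous, and suppliers with zero deviation do not affect the other shares. If all these instances had equilibria, a limit point would therefore be an equilibrium of the two-supplier game, which has none. ∎

**Remark 1.** For $\lambda>0$, the proof in [1] uses the claim that a maximum of quasi-concave functions is quasi-concave. The V-shaped payoff $\pi_2$ above shows that this claim fails. The case $\lambda\le0$ of [1] is not affected.

The next theorem is our main result.

**Theorem 2.** *Let $F$ be any distribution on $\mathcal C$.*

1. *For every $r\in[\lambda,q]$, the game $G(\phi^r)$ has an equilibrium. At every equilibrium, each supplier earns at least her optimal stand-alone profit.*
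2. *There is $r^*\in[\lambda,q]$ such that $G(\phi^{r^*})$ has an efficient equilibrium.*
3. *If $F$ has full support, all equilibria of $G(\phi^r)$ have the same total $C(r)$, which is continuous and nonincreasing in $r$. In particular, every equilibrium at $r^*$ is efficient. If $F$ also has a density, the equilibrium is unique for every $r$.*
4. *Every equilibrium of $G(\phi^p)$ satisfies $\ell(c)\le n\,\ell(c^*)$.*

*Proof.* See Appendix A. ∎

The manager of the aggregate does not need $F$ in order to reach efficiency. Suppose that the market is repeated with independent draws from $F$. In period $k$ the manager announces $r_k$, the suppliers play an equilibrium of $G(\phi^{r_k})$, and the total deviation $d^{(k)}$ is observed. The manager then takes $r_{k+1}$ to be the projection onto $[\lambda,q]$ of

$$r_k+\frac{q-\lambda}{k}\big(\mathcal I_{(d^{(k)}>0)}-\gamma\big).$$

**Proposition 2.** *If $F$ has full support, then $C(r_k)\to c^*$ almost surely.*

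*Proof.* See Appendix A. ∎

### C. Mechanisms That Do Not Depend on the Distribution

We now fix the prices and consider one mechanism used for all capacities and distributions.

**Theorem 3.** *Let $\phi$ be admissible and anonymous.*

1. *Suppose that $\phi$ is convex and that, for all capacities and all finitely supported $F$, every equilibrium of $G(\phi)$ satisfies $\ell(c)\le\rho\,\ell(c^*)$. Then $\rho\ge n$.*
2. *Let $n=2$, with no convexity or continuity assumed. Then there are capacities and a distribution for which $G(\phi)$ has no efficient equilibrium.*

*Proof.* See Appendix B. ∎

By part 1, $\phi^p$ has the best possible loss factor among admissible, anonymous, convex mechanisms. By part 2, no change of anonymous admissible rule gives the efficiency result of [6] for all distributions.

Anonymity is essential here. Consider the incremental rule [14],

$$\phi^{\rm I}_i(\mathbf d)=S(d_1+\dots+d_i)-S(d_1+\dots+d_{i-1}).$$

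**Proposition 3.** *The mechanism $\phi^{\rm I}$ is admissible and convex. For every $F$, the game $G(\phi^{\rm I})$ has an equilibrium, and all its equilibria are efficient.*

*Proof.* The shares telescope, and $S$ is convex and subadditive. This gives the first claim.

Let $W_i=w_1+\dots+w_i$ and $s_i=c_1+\dots+c_i$. Let $Q_i$ be the set of $\gamma$-quantiles of $W_i$, with $Q_0=\{0\}$. The payoff of supplier $i$ does not depend on later suppliers. Up to terms free of $c_i$, it equals $ps_i-\mathbb ES(s_i-W_i)$, whose maximizers over $s_i\in\mathbb R$ form $Q_i$.

Suppose $s_{i-1}\in Q_{i-1}$. Since $W_{i-1}\le W_i\le W_{i-1}+K_i$,

$$\mathbb P(W_i<s_{i-1})\le\gamma\le\mathbb P(W_i\le s_{i-1}+K_i).$$

Hence $Q_i$ meets $[s_{i-1},s_{i-1}+K_i]$, and the best responses of supplier $i$ are exactly the feasible contracts with $s_i\in Q_i$. By induction, equilibria exist and all have $c\in Q_n$. ∎

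## V. Illustrative Examples

**Example 1.** Take the prices $p=0.5$, $q=1.5$, $\lambda=0.4$ used in [1], and the two-supplier instance of Theorem 1 with $\beta=0.2$. Proportional sharing gives

$$\pi_1=0.2c_1-1.2[c-1]^+,\qquad \pi_2=0.2c_2+0.32[1-c]^+,$$

and there is no equilibrium. Under $\phi^r$, the expected marginal costs of raising a contract from $(0,0)$ are $0.3+0.8r$ and $0.62$. Both exceed $p$, so $(0,0)$ is an equilibrium for every $r\in[\lambda,q]$. It is efficient, because $\mathbb P(w=0)=0.2>\gamma=1/11$.

**Example 2.** Let $w_1,w_2$ be independent and uniform on $[0,1]$. Take $p=0.5$, $q=1.2$, $\lambda=0.4$, so that $\gamma=1/8$ and $c^*=1/2$. Put $t=(r-\lambda)/(q-\lambda)$. By (5), the unique equilibrium is $(s,s)$, where

$$(1-t)\tfrac32s^2+t\big(s+\tfrac12s^2\big)=\tfrac18 .$$

The default price $r=p$ gives $s=(\sqrt{45}-1)/22\approx0.259$. The price $r^*=8/15$ gives the efficient value $s=1/4$.

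## VI. Conclusion

Proportional sharing can have no equilibrium once surplus earns a bonus. Uniform netting at an internal price has an equilibrium for every distribution, and a single number suffices to make an equilibrium efficient. Without tuning that number, it attains the optimal loss factor $n$ among anonymous convex mechanisms.

Two questions remain open. For $\lambda\le0$, our efficient price need not preserve monotonicity in the sense of Definition 2, and we do not know whether another mechanism achieves both. For $n\ge3$, we do not know whether a fair and monotone but non-anonymous mechanism can be efficient for all distributions.

## Appendix A. Proofs of Theorem 2 and Proposition 2

### A. Preliminary results

**Lemma 1** (Debreu, Fan, Glicksberg; see [15]). *A game with finitely many players and compact intervals as strategy sets has an equilibrium if each payoff is continuous in the profile and concave in the player's own strategy.*

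**Lemma 2** ([16]). *Let $V_k,U_k\ge0$ be adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-U_k+b_k$ for summable constants $b_k\ge0$. Then almost surely $V_k$ converges and $\sum_kU_k<\infty$.*

By Proposition 1 and bounded convergence, the left and right derivatives of $\mathbb E\phi_i^r$ in $c_i$ are

$$L_i^r(\mathbf c)=\lambda+(r-\lambda)\mathbb P(M_i>0)+(q-r)\mathbb P(m_i>0),$$

$$R_i^r(\mathbf c)=\lambda+(r-\lambda)\mathbb P(M_i\ge0)+(q-r)\mathbb P(m_i\ge0),$$

where $m_i$ and $M_i$ are evaluated at $\mathbf c-\mathbf w$. Both derivatives are nondecreasing in $r$, since $m_i\le M_i$. By concavity of the payoffs, $\mathbf c$ is an equilibrium exactly when, for all $i$,

$$L_i^r(\mathbf c)\le p\ \text{ if } c_i>0,\qquad R_i^r(\mathbf c)\ge p\ \text{ if } c_i<K_i. \tag{6}$$

### B. Main proof

**Part 1.** Existence follows from Proposition 1 and Lemma 1. By ex-post individual rationality, a supplier who switches to her optimal stand-alone contract earns at least her stand-alone profit. Her equilibrium payoff is therefore at least that large.

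**Part 2.** Add a fictitious player who chooses $r\in[\lambda,q]$ and receives $r(c-c^*)$. By Lemma 1, the enlarged game has an equilibrium $(\mathbf c,r^*)$. Then $\mathbf c$ is an equilibrium of $G(\phi^{r^*})$. If $c=c^*$, we are done.

If $c>c^*$, then $r^*=q$ and some $c_i$ is positive. By (4) and (6), $\mathbb P(w<c)\le\mathbb P(M_i>0)\le\gamma$. Also $\mathbb P(w\le c)\ge\mathbb P(w\le c^*)\ge\gamma$. So (2) holds.

If $c<c^*$, then $r^*=\lambda$ and some $c_i$ is below $K_i$. Now $\mathbb P(w\le c)\ge\mathbb P(m_i\ge0)\ge\gamma$ and $\mathbb P(w<c)\le\mathbb P(w<c^*)\le\gamma$. Again (2) holds.

**Part 3.** Let $r\le r'$, and let $\mathbf c$ and $\mathbf c'$ be equilibria at these prices. Put $\mathbf z=\mathbf c'-\mathbf c$ and $z=\sum_jz_j$. We rule out two cases:

- (a) $z>0$;
- (b) $z=0$, $\mathbf z\ne\mathbf 0$, and $F$ has a density.

In either case choose $i$ maximizing $z_i$, so that $z_i>0$. Write $m,M$ for the values of $m_i,M_i$ at $\mathbf c-\mathbf w$, and $m',M'$ for their values at $\mathbf c'-\mathbf w$. Since $z_i\ge z_j$ for every $j$,

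$$\min\{d_j+z_j,\,d_i+z_i\}\ge\min\{d_j,d_i\}+z_j,$$

and the same holds for the maximum. Summing over $j$ gives, for every $\mathbf w$,

$$m'\ge m+z,\qquad M'\ge M+z .$$

In case (a), this yields $\{m\ge0\}\subseteq\{m'>0\}$ and $\{M\ge0\}\subseteq\{M'>0\}$. In case (b), the same inclusions hold up to the events $\{m=0\}$ and $\{M=0\}$. These are null, because $m$ and $M$ are strictly decreasing in $w_i$.

We next show that both inclusions are strict in probability. Take $w_i=(c_i+c_i')/2$.

- If $w_j=0$ for all $j\ne i$, then $m\le n(c_i-w_i)<0<c_i'-w_i\le m'$.
- If $w_j=K_j$ for all $j\ne i$, then $M\le c_i-w_i<0<n(c_i'-w_i)\le M'$.

These strict inequalities persist on neighborhoods in $\mathcal C$, which have positive probability by full support. Hence

$$\mathbb P(m'>0)>\mathbb P(m\ge0),\qquad \mathbb P(M'>0)>\mathbb P(M\ge0).$$

Since $c_i'>0$ and $c_i<K_i$, condition (6) now gives the contradiction

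$$p\ge L_i^{r'}(\mathbf c')\ge L_i^{r}(\mathbf c')>R_i^r(\mathbf c)\ge p .$$

Excluding (a) shows that $C(r)$ is well defined and nonincreasing. Excluding (b) with $r=r'$ then gives uniqueness. The set of pairs $(r,\mathbf c)$ with $\mathbf c$ an equilibrium at $r$ is compact, by continuity of the payoffs. So $C$ has a compact graph and is continuous.

**Part 4.** Let $r=p$. Here both inequalities in (6) hold for every $i$. Indeed, if $c_i=0$, then $m_i\le0$ and so $L_i^p\le p$. If $c_i=K_i$, then $M_i\ge0$ and so $R_i^p\ge p$. The two inequalities read

$$(q-p)\mathbb P(m_i>0)\le(p-\lambda)\mathbb P(M_i\le0),$$

$$(p-\lambda)\mathbb P(M_i<0)\le(q-p)\mathbb P(m_i\ge0).$$

By (4), $d>0$ implies $m_i>0$ for some $i$, while $M_i\le0$ implies $d\le0$. Summing the first inequality over $i$, and treating the second symmetrically, we obtain

$$(q-p)\mathbb P(w<c)\le n(p-\lambda)\mathbb P(w\ge c),$$

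$$(p-\lambda)\mathbb P(w>c)\le n(q-p)\mathbb P(w\le c).$$

If $c>c^*$, convexity of $\ell$ and the first bound give

$$\begin{aligned}\ell(c)-\ell(c^*)&\le(c-c^*)\big[(q-p)\mathbb P(w<c)-(p-\lambda)\mathbb P(w\ge c)\big]\\&\le(n-1)(p-\lambda)(c-c^*)\,\mathbb P(w\ge c)\\&\le(n-1)(p-\lambda)\,\mathbb E[w-c^*]^+\le(n-1)\,\ell(c^*).\end{aligned}$$

If $c<c^*$, the second bound gives in the same way

$$\ell(c)-\ell(c^*)\le(n-1)(q-p)(c^*-c)\,\mathbb P(w\le c)\le(n-1)\,\ell(c^*).\qquad∎$$

### C. Proof of Proposition 2

Full support makes $c^*$ unique. Let $r^*$ be the least price with $C(r^*)=c^*$, and put $h(r)=\mathbb P(w<C(r))-\gamma$. By (2),

- $h(r)\ge\mathbb P(c^*<w<C(r))$ when $C(r)>c^*$;
- $h(r)\le-\mathbb P(C(r)\le w<c^*)$ when $C(r)\le c^*$.

Since $C$ is nonincreasing, $(r-r^*)h(r)\le0$ for all $r$. By continuity of $C$ and full support, $|h|$ is bounded away from zero near any $r$ with $C(r)\ne c^*$.

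Put $a_k=(q-\lambda)/k$, and let $\mathcal F_k$ be the history before period $k$. Projection does not increase the distance to $r^*$, so

$$\mathbb E[(r_{k+1}-r^*)^2\mid\mathcal F_k]\le(r_k-r^*)^2-2a_k|r_k-r^*|\,|h(r_k)|+a_k^2 .$$

By Lemma 2, almost surely $|r_k-r^*|$ converges and $\sum_ka_k|r_k-r^*||h(r_k)|<\infty$. The steps tend to zero, so $r_k$ itself converges to some $r_\infty$. If $C(r_\infty)\ne c^*$, the series would diverge, because $\sum_ka_k=\infty$. Hence $C(r_k)\to c^*$. ∎

## Appendix B. Proof of Theorem 3

### A. Normalization and reflection

Put $\psi_i=(\phi_i-\lambda d_i)/(q-\lambda)$. Then $\sum_i\psi_i=[d]^+$ and $\psi_i\le[d_i]^+$. Consequently $\psi$ is locally bounded, and

$$\psi_i(\mathbf d)=[d_i]^+\quad\text{whenever all } d_j \text{ have the same weak sign.} \tag{7}$$

Up to a positive factor and an additive constant, the payoff of supplier $i$ is

$$u_i=\gamma c_i-\mathbb E\psi_i(\mathbf c-\mathbf w).$$

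The *reflection* $\hat\psi_i(\mathbf d)=\psi_i(-\mathbf d)+d_i$ satisfies the same axioms as $\psi$. Make the substitutions $c_i\mapsto K_i-c_i$, $w_i\mapsto K_i-w_i$ and $\gamma\mapsto1-\gamma$. They turn the game of $\psi$ into the game of $\hat\psi$, change payoffs only by constants, and preserve the loss.

### B. Proof of part 1

We may assume $\rho\ge1$. At a profile $\mathbf y$, take any subgradient of each $\psi_i$ in its own coordinate, and let $f$ be the average of these $n$ numbers. We claim that

$$f\le\gamma-\frac\gamma\rho\ \text{ if }\sum_iy_i<0,\qquad f\ge\gamma+\frac{1-\gamma}\rho\ \text{ if }\sum_iy_i>0 . \tag{8}$$

The second bound follows from the first by reflection. Suppose that the first fails at $\mathbf y$, with $\sum_iy_i=-h<0$. Choose $f'$ with $\gamma-\gamma/\rho<f'<\min\{f,\gamma\}$, and put $a=(\gamma-f')/(1-f')\in(0,1)$.

Give each supplier capacity $2K$, where $K=\max_i|y_i|$, and let $\mathbf c=K\mathbf 1$. Choose $F$ so that $\mathbf c-\mathbf w$ equals

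- $\mathbf 0$, with probability $a$;
- a uniformly random permutation of $\mathbf y$, with probability $(1-a)f'/f$;
- $-(h/n)\mathbf 1$, with the remaining probability.

By (7), each supplier has subgradient $1$ in the first case and $0$ in the third. By anonymity, she has average subgradient $f$ in the second. Her expected cost thus has subgradient $a+(1-a)f'=\gamma$, and $\mathbf c$ is an equilibrium. However,

$$\frac{\ell(c)}{\ell(c+h)}=\frac{\gamma(1-a)}{(1-\gamma)a}=\frac{\gamma}{\gamma-f'}>\rho .$$

This contradiction proves (8).

It remains to show that budget balance and continuity allow the average slope to jump by only $1/n$ across the hyperplane $H=\{d=0\}$. Write $\mathbf d=\mathbf v+(s/n)\mathbf 1$ with $\mathbf v\in H$, so that $s=d$. Let $\theta$ be a smooth, compactly supported probability density on $H$. Let $\kappa$ be a smooth probability density with compact support in either $(0,\epsilon)$ or $(-\epsilon,0)$.

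Each $\psi_i$ is convex in $d_i$ and locally bounded. Its partial derivative $\partial_i\psi_i$ therefore exists almost everywhere and is locally bounded, and we may integrate by parts along coordinate lines. Using $\sum_i\psi_i=[s]^+$, we get

$$\iint\theta(\mathbf v)\kappa(s)\sum_i\partial_i\psi_i\,d\mathbf v\,ds=-\int\kappa'(s)[s]^+ds-\iint\kappa(s)\,\nabla\theta(\mathbf v)\cdot\psi\,d\mathbf v\,ds .$$

The first term on the right is $1$ if $\kappa$ is supported in $(0,\epsilon)$, and $0$ otherwise. By continuity of $\psi$, the second term tends in both cases to $J=-\int_H\nabla\theta\cdot\psi\,d\mathbf v$ as $\epsilon\to0$. Applying (8) to the left side gives

$$1+J\ge n\Big(\gamma+\frac{1-\gamma}\rho\Big),\qquad J\le n\Big(\gamma-\frac\gamma\rho\Big).$$

Subtracting yields $1\ge n/\rho$. ∎

### C. Proof of part 2

Suppose that $G(\phi)$ has an efficient equilibrium for all capacities and distributions. We show that $\phi$ must agree almost everywhere with the marginal price rule of [6], and then exhibit an instance where that rule fails.

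*Step 1: the value of $\gamma$ is immaterial.* Let $P$ be a distribution on $[0,K]^2$, let $\eta\in(0,1)$, and put $\epsilon=\min\{\gamma,1-\gamma\}$. Let $F$ consist of $\epsilon P$, an atom of mass $\gamma-\epsilon\eta$ at $(0,0)$, and an atom of the remaining mass at $(K,K)$. By (7), the payoffs under $F$ are

$$\epsilon\big(\eta c_i-\mathbb E_P\psi_i\big).$$

So for every $P$ and $\eta$, the game with payoffs $u_i=\eta c_i-\mathbb E_P\psi_i$ has an equilibrium that maximizes $u_1+u_2$. The same is true for $\hat\psi$.

*Step 2: identifying the mechanism.* For $x,y>0$, put $g(x,y)=-\psi_2(x,-y)$. By individual rationality, $g\ge0$. By anonymity and budget balance, when one supplier is short by $x$ and the other has surplus $y$, the second receives $g(x,y)$ and the first pays $[x-y]^++g(x,y)$.

Let $P$ be uniform on the triangle $\{\mathbf w\in[0,K]^2:w_1+w_2\ge K\}$. The payoffs are continuous in $(\mathbf c,\eta)$, because $P$ has a density and $\psi$ is locally bounded. As $\eta\to0$, the efficient total tends to $K$. Passing to a limit point, the game with $\eta=0$ has an equilibrium $(s,K-s)$. By symmetry we may assume $s\ge K/2$.

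At this equilibrium $u_1+u_2=-\mathbb E[d]^+=0$. Each supplier can secure a nonnegative payoff by bidding zero, so both payoffs vanish.

Let supplier 2 lower her contract by $h\in[0,K-s]$, and put

$$D_h(v)=\{(x,y):x>0,\ x+h\le y\le v\}.$$

The aggregate is never short. The outcomes in which supplier 1 is short correspond to $(x,y)\in D_h(s+h)$. Those in which supplier 2 is short correspond to $(x,y)\in D_h(K-s)$. The equilibrium condition therefore gives

$$0\ge u_2(s,K-s-h)=\frac2{K^2}\Big(\int_{D_h(s+h)}g-\int_{D_h(K-s)}g\Big).$$

Since $K-s\le s+h$ and $g\ge0$, we conclude that $g=0$ almost everywhere on $D_h(s+h)\setminus D_h(K-s)$.

A point with $0<x<K/2<y<K$ lies in this set whenever

$$\max\{0,y-s\}\le h\le\min\{y-x,K-s\}.$$

This range is $\{0\}$ if $s=K$ and has positive length otherwise, so it contains a rational $h$. Hence $g=0$ almost everywhere on $(0,K/2)\times(K/2,K)$. As $K$ runs over the positive rationals, these rectangles cover $\{0<x<y\}$.

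Together with (7), this shows that $\psi=\mathbf 0$ almost everywhere on $\{d<0\}$. Applying the same argument to $\hat\psi$, we obtain

$$\psi_i(\mathbf d)=d_i\,\mathcal I_{(d>0)}\quad\text{almost everywhere.} \tag{9}$$

*Step 3: a contradiction.* We use a distribution that violates (1), as suggested by [6]. Take $K=4$ and $\eta=1/2$. Let

$$w_1=3X+Y,\qquad w_2=3-2X-Y,$$

where $X,Y$ are independent and uniform on $[0,1]$. This law has a density, so (9) determines the payoffs. The total supply is $3+X$, and the efficient total is $7/2$. For $v=c_1+c_2-3\in(0,1)$,

$$u_1=\tfrac12c_1-\big(c_1-\tfrac12\big)v+\tfrac32v^2,\qquad \frac{\partial u_1}{\partial c_1}=1+2v-c_1,\qquad \frac{\partial^2u_1}{\partial c_1^2}=1 .$$

At an efficient profile, $v=1/2$ and $c_1\in[0,7/2]$. If $c_1=0$, the first derivative is positive. Otherwise $c_1$ is interior to $[0,4]$, and $u_1$ is strictly convex near it. In both cases supplier 1 has a profitable deviation, which contradicts Step 1. ∎
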